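# Unbounded capacity gain from non-commuting patterns in high-order Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the quantum vector Hopfield network with $k$-spin Hebbian interactions in the limit where first the number of qubits $N$, and then the even order $k$, tend to infinity. The solution is rigorous and uses neither replicas nor the static approximation. Let the patterns consist of i.i.d. centered unit vectors with $\nu=\overline{|\vec\xi\times\vec\xi'|^2}>0$. Then every pattern sits in a well of nonvanishing depth per spin until the number of patterns reaches $2\nu k^2N^{k-1}/k!$, where the wells close. The capacity is thus proportional to the mean square commutator of two stored spin directions. When the directions commute, the same Hamiltonian is the classical dense associative memory, and we prove that its capacity is smaller by a factor of at least $(4\nu-o(1))\,k\ln k$. We also obtain the quantum phase diagram, which has no spin glass phase at any fixed positive temperature in this limit. For uniform patterns and temperatures above $1/e$, the averaged free energy of the network of classical unit vectors has no retrieval well at any loading.

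**Introduction:** A Hopfield network stores patterns as wells of an energy function, and it fails when the crosstalk among the patterns fills those wells in [1,2]. With interactions among $k$ neurons, $N$ binary neurons hold of order $N^{k-1}$ patterns [3–5]. It is natural to ask whether $N$ qubits can hold more. A transverse field acts much like heat and suppresses retrieval [6].

Barney, Bhattacharjee, Galitski, Agarwal and Martin [7] proposed a different quantization, in which the vector neurons of Ref. [8] become Pauli vectors. For $k=2$ they found higher retrieval temperatures than for classical vectors. They suggested that quantum fluctuations penalize glassy states more than memories. Their calculation assumes replica symmetry and the static approximation, and it leaves the capacity at its classical value. Later work treats qudit neurons [9] and entangled memories [10], and higher-order interactions have been studied in open systems [11]. To our knowledge, it has not been proved that non-commuting Hebbian terms can increase the capacity of a network of two-level neurons.

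In this Letter we prove that they do, by a factor that diverges with $k$. Our main comparison is between qubits and bits. The two networks have the same number of neurons, the same spectrum for each pattern's term, and the same crosstalk variance, so no rescaling has to be chosen. They differ in whether the terms of different patterns commute.

The crosstalk resembles a quantum $k$-spin glass. Such models are related to a $q$-deformed oscillator [12], and there is evidence that non-commutativity can suppress their glassiness [13]. We use the twisted-boson representation of Basu, Kothari and Midha [14] (see also Ref. [15]). Their norm bound is sharp for Majorana fermions. For Pauli strings it is a factor $\sqrt k$ too large for our purposes, and it does not involve a pattern. Our main new tool is a sharp inequality between the crosstalk energy of an arbitrary quantum state and its overlap with a pattern. All proofs are in the Supplemental Material.

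**Model:** Let $\vec\xi_i^\mu$, for $i\le N$ and $\mu\le p$, be i.i.d. unit vectors in $\mathbb R^3$ with mean zero. For even $k$, set

$$H=-N\sum_{\mu=1}^pZ_\mu,\qquad Z_\mu=\binom Nk^{-1}\sum_{i_1<\dots<i_k}\ \prod_{l=1}^k\vec\xi^\mu_{i_l}\cdot\vec\sigma_{i_l},\tag{1}$$

where the $\vec\sigma_i$ are Pauli vectors. For $k=2$ and uniform patterns, this is the network of Ref. [7] up to an overall factor. The overlaps and their $k$th powers are

$$m_\mu=\frac1N\sum_i\vec\xi_i^\mu\cdot\vec\sigma_i,\qquad u_\mu=m_\mu^k .$$

We define the loading $\alpha$ by $p=\lceil\alpha\binom Nk/N\rceil\sim\alpha N^{k-1}/k!$.

The law of the patterns enters the results through one number. For independent copies $\vec\xi,\vec\xi'$, let

$$\nu=\overline{|\vec\xi\times\vec\xi'|^2}=\tfrac14\,\overline{\big\|[\vec\xi\cdot\vec\sigma,\vec\xi'\cdot\vec\sigma]\big\|^2},\tag{2}$$

where the bar is the disorder average. Uniform patterns have $\nu=2/3$. The value $\nu=0$ occurs only when $\vec\xi=\pm\hat z$ for a fixed axis. In that case Eq. (1) is the classical Ising network of Refs. [3,4].

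A *window* is a closed interval $I\subset(0,1]$ of length $|I|>0$. Let $H_{\mu,I}$ be the compression of $H$ to the spectral subspace $u_\mu\in I$, and define

$$f_\mu(I,T)=-\frac TN\ln\operatorname{Tr}e^{-H_{\mu,I}/T}.$$

At $T=0$ this is the lowest energy per spin in the window.

The pattern law, the temperature and the windows are fixed as $k$ grows. A statement holds *with high probability up to $o(1)$* if, for every $\epsilon>0$ and every sufficiently large even $k$, it holds with error at most $\epsilon$ with probability tending to one as $N\to\infty$.

We say that the network *retrieves* at loading $\alpha(k)$ if there are $c>0$ and windows $I$ to the left of $I'$ such that, for all large $k$, with high probability

$$f_\mu(I,T)\ge f_\mu(I',T)+c\qquad\text{for every }\mu .$$

Each pattern is then enclosed by a barrier of height $cN$. As usual for even $k$, a pattern and its negative are stored together.

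**Free energy density:** For $\nu>0$, put

$$\kappa=\frac{\alpha}{2\nu k^2},\qquad \mathcal E(u)=-u-2\sqrt{\kappa(1-u)},\tag{3}$$

and let $\Pi_\mu$ project onto $|m_\mu|>3/4$. With high probability these projectors are mutually orthogonal up to exponentially small errors.

**Theorem 1.** *Fix a pattern law with $\nu>0$, numbers $\kappa>0$ and $T\ge0$, and a window $I$. The following hold with high probability, for all $\mu$ simultaneously.*

*(a) $f_\mu(I,T)=\min_{u\in I}\mathcal E(u)+o(1)$.*

*(b) As an operator on the whole Hilbert space,*

$$\frac HN\ge\mathcal E(0)+\sum_\mu\big[\mathcal E(u_\mu)-\mathcal E(0)\big]\Pi_\mu-o(1).\tag{4}$$

*(c) If $\kappa<1$, there are unit vectors $\psi_\mu$ and energies $E_\mu=-(1+\kappa+o(1))N$ such that*

$$\|(u_\mu-1+\kappa)\psi_\mu\|=o(1),\qquad\|(H-E_\mu)\psi_\mu\|\le e^{-c_kN},$$

*where $c_k>0$ does not depend on $N$.*

For $\kappa<1$, the function $\mathcal E$ has a unique minimum at $u=1-\kappa$, lying $(1-\sqrt\kappa)^2$ below $\mathcal E(0)$. For $\kappa\ge1$ it is increasing. At fixed $\kappa$, the network therefore retrieves exactly when $\kappa<1$, and its capacity is

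$$\alpha_{\rm r}\sim2\nu k^2 .\tag{5}$$

In a retrieval state only a fraction $O(1/k)$ of the spins is reversed. By (c), this state survives under the network's own dynamics for a time exponential in $N$.

**Phase diagram:** For a density matrix $\rho$ with entropy $\mathsf S(\rho)$, let $f[\rho]=(\operatorname{Tr}\rho H-T\mathsf S(\rho))/N$. Let $f=\min_\rho f[\rho]$, and call $\rho$ an *equilibrium state* if $f[\rho]\le f+o(1)$. This notion includes symmetry-broken states as well as the Gibbs state. Define

$$T_{\rm gr}=\frac{(1-\sqrt\kappa)^2}{\ln2}\quad(\kappa<1),\qquad T_{\rm gr}=0\quad(\kappa\ge1).\tag{6}$$

**Theorem 2.** *Under the assumptions of Theorem 1, with high probability,*

$$f=\min\Big\{\min_{[0,1]}\mathcal E,\ -2\sqrt\kappa-T\ln2\Big\}+o(1).\tag{7}$$

*If $T<T_{\rm gr}$, then for each $\delta>0$ every equilibrium state has total weight $1-o(1)$ on the subspaces $|u_\mu-1+\kappa|\le\delta$, $|m_\mu|>3/4$. If $T>T_{\rm gr}$, every equilibrium state has $N^{-1}\sum_i|\langle\vec\sigma_i\rangle|^2=o(1)$.*

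There are thus three phases. Global retrieval occupies $\kappa<1$, $T<T_{\rm gr}$. Local retrieval, in which the memories are metastable, occupies $\kappa<1$, $T>T_{\rm gr}$. For $\kappa>1$ and $T>0$ the network is a paramagnet. At $T=0$ the two retrieval capacities coincide: for as long as the memories exist, they attain the ground state energy density.

**Classical networks:** Equation (1) has two classical counterparts. One is the Ising network, $\nu=0$. The other is the vector network, in which each $\vec\sigma_i$ is a unit vector and the trace is an integral over the uniform measure.

**Theorem 3.** *Let $I$ be a window to the left of a window $I'$.*

*(a) In the Ising network, fix $\gamma>0$ and $T\ge0$, and let $\alpha(k)\ge(1+\gamma)k/(2\ln k)$. With high probability, $f_\mu(I,T)\le f_\mu(I',T)+o(1)$ for all $\mu$.*

*(b) In the classical vector network with uniform patterns, fix $T>1/e$ and suppose $|I'|\le|I|$. For any loading $\alpha(k)$,*

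$$\overline{f_\mu(I,T)}\le\overline{f_\mu(I',T)}+|I'|+o(1).$$

The threshold in (a) agrees with the large-$k$ value of the replica-symmetric capacity [3]. Together with Eq. (5), it gives

$$\frac{\alpha_{\rm r}(\text{qubits})}{\alpha_{\rm r}(\text{bits})}\ge(4\nu-o(1))\,k\ln k .\tag{8}$$

Any fixed amount of non-commutativity produces an unbounded gain. Since $I'$ in (b) can be arbitrarily short, the averaged profile of the classical vector network has no well above $T=1/e$. The qubits keep their full capacity at every fixed temperature.

**Interpretation:** Near pattern $\mu$ we have $H/N\approx-u_\mu-V$, where $V$ is the crosstalk. The central step of the proof is that every quantum state, however entangled, obeys

$$\langle V\rangle\le2\sqrt{\kappa\,(1-\langle u_\mu\rangle)}+o(1),\tag{9}$$

and that this bound is attained at every overlap.

Commuting crosstalk terms can be optimized together. The random energy model [16] puts the resulting gain at $\sqrt{2\alpha\ln2}$ per spin. By Eq. (9), non-commuting terms of the same variance yield at most $\sqrt{2\alpha/\nu}/k$, while the energy supplied by the pattern itself is unchanged. This is a precise form of the mechanism suggested in Ref. [7], with bits as the reference. The level $1+\kappa$ merges into the edge $2\sqrt\kappa$ as an outlier does in the Baik–Ben Arous–Péché transition [17]. Related effective Hamiltonians appear in the physics of pure states of the Sachdev–Ye–Kitaev model [18].

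Several limits of these results should be kept in mind. They are asymptotic in $k$, and they do not resolve wells whose depth per spin vanishes as $k\to\infty$. The gain (8) is in the prefactor of $N^{k-1}$ at a fixed number of neurons, and the qubit Hamiltonian has up to $3^k$ times as many couplings. The failure in Theorem 3(b) is entropic. We claim no advantage over classical vectors at low temperature, where their much weaker crosstalk should let them store more, nor over the rescaled vectors of Ref. [7]. Finally, we establish wells and lifetimes. The rate at which a dissipative dynamics carries a cue to the bottom of a well remains open.

---

# Supplemental Material

Throughout, $k\ge6$ is even. Constants in $O_k(\cdot)$ may depend on $k$ and the other fixed parameters, but not on $N$. A term $o_N(1)$ vanishes as $N\to\infty$ at fixed $k$. A term $o(1)$ vanishes as $N\to\infty$ and then $k\to\infty$. Operator errors are measured in operator norm.

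## I. REDUCTION TO GAUSSIAN CROSSTALK

This section allows any loading $\alpha(k)$, and it allows $\nu=0$.

Choose axes in which the covariance of $\vec\xi$ is $C=\operatorname{diag}(w_x,w_y,w_z)$. Then $\sum_aw_a=1$ and $\nu=\sum_{a\ne b}w_aw_b$. A *string* $P$ is a product of matrices $\sigma_i^a$, with $w_a>0$, on $|P|$ distinct sites. We write $(i,a)\in P$ for its letters. The formula

$$\pi(P)=\binom N{|P|}^{-1}\prod_{(i,a)\in P}w_a$$

defines a probability on the strings of each given length. With independent standard Gaussians $g_P$, put

$$G=\sqrt{\alpha/N}\sum_{|P|=k}\sqrt{\pi(P)}\,g_P\,P .\tag{S1}$$

Expanding Eq. (1) in strings shows that $G$ has the mean and covariance of $\sum_\mu Z_\mu$. The rounding of $p$ changes $\alpha$ by $o_N(1)$, and we ignore it.

Let $t_N=N^{-1/2}\ln N$, and define

$$V_\mu=Z_\mu\mathbf 1(|m_\mu|\le t_N),\qquad V=\sum_\mu V_\mu,\qquad U=\sum_\mu u_\mu\Pi_\mu .$$

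The operator $Z_\mu$ is a function of $m_\mu$. Newton's identities give

$$Z_\mu=\big(1+O_k(N^{-1})\big)m_\mu^k+O_k\Big(\sum_{j=2}^k|m_\mu|^{k-j}N^{-j/2}\Big).$$

Hence $Z_\mu=u_\mu+O_k(1/N)$ and $\|V_\mu\|=O_k(t_N^k)$. Also, for large $N$, $|Z_\mu|\le2u_\mu$ on $|m_\mu|>t_N$.

**Lemma 1.** *With high probability, $\|\Pi_\mu\Pi_{\mu'}\|\le e^{-cN}$ for all $\mu\neq\mu'$, where $c>0$ is absolute, and*

$$H/N=-U-V+o(1).\tag{S2}$$

*Proof.* For a fixed unit vector $x$, the variables $|\sum_\mu x_\mu\vec\xi_i^\mu|^2$ are i.i.d. in $i$, have mean one, and are uniformly subexponential. Apply Bernstein's inequality, with a union bound over all sets of $n=\lceil72/t_N^2\rceil$ patterns and over a $1/4$-net of vectors $x$ for each set. There are at most $(9p)^n=e^{O_k(N/\ln N)}$ choices. So with high probability every set of at most $n$ patterns has a Gram matrix of norm at most $1.05N$. We work on this event.

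In particular, $\sum_i|\vec\xi_i^\mu\pm\vec\xi_i^{\mu'}|\le1.45N$. Factorizing over sites,

$$\big\|\mathbf 1(m_\mu>\tfrac34)\mathbf 1(m_{\mu'}>\tfrac34)\big\|\le e^{-1.5\tau N}\big\|e^{\tau Nm_\mu}e^{\tau Nm_{\mu'}}\big\|\le e^{(-0.05\tau+O(\tau^2))N}.$$

The other signs are treated identically. A small fixed $\tau$ proves the first claim.

Next we show that

$$\sum_\mu\mathbf 1(|m_\mu|>t)\le144/t^2\qquad(t\ge t_N).\tag{S3}$$

Use the coherent-state measurement [19]

$$d\mathsf M(\vec s)=\bigotimes_i(1+\vec s_i\cdot\vec\sigma_i)\,d\vec s_i,$$

where $d\vec s_i$ is the uniform probability on the sphere. Put $\hat m_\mu=3N^{-1}\sum_i\vec\xi_i^\mu\cdot\vec s_i$.

By axial symmetry, $\int\mathbf 1(|\hat m_\mu|>t/2)\,d\mathsf M$ is diagonal in the eigenbasis of the $\vec\xi_i^\mu\cdot\vec\sigma_i$. In each basis state, $\hat m_\mu$ has mean $m_\mu$ and variance at most $3/N$. Chebyshev's inequality gives

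$$\mathbf 1(|m_\mu|>t)\le2\int\mathbf 1(|\hat m_\mu|>t/2)\,d\mathsf M .$$

By the Gram bound, no outcome $\vec s$ has $|\hat m_\mu|>t/2$ for more than $72/t^2$ patterns. This proves Eq. (S3).

Consequently,

$$\sum_\mu u_\mu\mathbf 1(t_N<|m_\mu|\le\tfrac34)\le\int_0^{3/4}kt^{k-1}\frac{144}{t^2}\,dt\le288\,(3/4)^{k-2}.$$

The same sum with $Z_\mu$ in place of $u_\mu$ has at most twice this norm. Finally, $\sum_\mu(Z_\mu-u_\mu)\Pi_\mu=O_k(1/N)$ by Eq. (S3). ∎

For a subspace $\mathcal S$, a Hermitian operator $B$ and a fixed $T\ge0$, define

$$F(X)=\frac TN\ln\operatorname{Tr}_{\mathcal S}\exp\Big[\frac NT(B+X)_{\mathcal S}\Big],\tag{S4}$$

where the subscript denotes compression. At $T=0$, $F(X)$ is the largest eigenvalue of $(B+X)_{\mathcal S}$.

**Lemma 2.** *Uniformly in $\mathcal S$ and $B$, we have $F(\pm V)=\overline{F(G)}+o_N(1)$, except with probability smaller than any power of $1/N$. This remains true, conditionally on one pattern, if $\mathcal S$ and $B$ depend on that pattern.*

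*Proof.* The function $F$ is 1-Lipschitz in operator norm, and $p\,t_N^{2k}=O_k(N^{-1}\ln^{2k}N)$. The bounded differences inequality gives the required concentration.

To compare the means we use Lindeberg's method [20]. We may assume $T>0$, since changing $T$ to zero changes $F$ by at most $T\ln2$. Write $G=\sum_\mu G_\mu$, where the independent Gaussian terms have the covariance of $Z_\mu$. Replace the $V_\mu$ by the $G_\mu$ one at a time, expanding around the sum of the other terms.

By Duhamel's formula and Hölder's inequality, the third derivative of $F$ in direction $Y$ is at most $6(N/T)^2\|Y\|^3$. The matrix Khintchine inequality gives $\overline{\|G_\mu\|^3}=O_k(p^{-3/2})$. The third-order remainders therefore total

$$O_k\big(N^2p\,t_N^{3k}+N^2p^{-1/2}\big)=o_N(1).$$

The first two orders would cancel exactly if $V_\mu$ were $Z_\mu$. Let $Y=Z_\mu-V_\mu$. The operator $Y^2$ is a multilinear polynomial in the $\vec\xi^\mu_i\cdot\vec\sigma_i$, and averaging leaves only its constant term. By Hoeffding's inequality,

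$$\overline{Y^2}\le2e^{-(\ln N)^2/2}.$$

The first derivative in direction $Y$ is $\operatorname{Tr}\rho Y$, for a state $\rho$ independent of $\xi^\mu$. The second derivative is a nonnegative quadratic form bounded by $(N/T)\operatorname{Tr}\rho Y^2$. By Cauchy–Schwarz, the mismatch in the first two orders is smaller than any power of $1/N$.

The proof for $-V$ is the same. For the last assertion, replace the term $V_\mu$ of the distinguished pattern by an independent copy, at a cost $O_k(t_N^k)$. ∎

In particular, $\|H\|=O_k(N)$ with high probability.

## II. THE CROSSTALK–OVERLAP INEQUALITY

In Secs. II–IV we assume $\nu>0$. Put

$$\lambda=2\nu k^2/N,\qquad L=kN,\qquad G=\sqrt\kappa\,W .$$

Fix a pattern $\xi$, with overlap $m$ and $u=m^k$, that satisfies

$$\Big|N^{-1}\sum_i\vec\xi_i\cdot C\vec\xi_i-(1-\nu)\Big|\le N^{-1/3}.\tag{S5}$$

By Hoeffding's inequality, all $p$ patterns satisfy this with high probability. The estimates below are uniform over such patterns.

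Following Refs. [14,15], we treat the disorder as a system of bosons. On square-integrable functions of $g$ with values in $(\mathbb C^2)^{\otimes N}$, let $c_P=\partial/\partial g_P$. Then $g_P=c_P+c_P^\dagger$. Let $\hat n=\sum_Pc_P^\dagger c_P$, and let $\mathcal F_n$ be the finite-dimensional subspace $\hat n\le n$.

Let $\operatorname{sg}(P,Q)=\pm1$ according as $P$ and $Q$ commute or anticommute. For $|P|=k$, the operators $v_P=\pi(P)^{-1/2}Pc_P$ obey

$$v_Pv_Q^\dagger=\delta_{PQ}/\pi(P)+\operatorname{sg}(P,Q)\,v_Q^\dagger v_P .\tag{S6}$$

We write $\mathbb E$ for averages over strings. Draw $P$ from $\pi$ and reveal its letters in a uniformly random order. After $j$ steps, the revealed string $R$ has law $\pi$. The next letter $(i,a)$ has a uniform site outside $R$ and a label of law $w$. Define

$$v_R=\mathbb E[v_P\mid R],\qquad K_j=\mathbb E_{|R|=j}\,v_R^\dagger v_R,\qquad \Delta_j=K_{j+1}-K_j .$$

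The $v_R$ form a martingale, so

$$\Delta_j=\mathbb E\,(v_{R+ia}-v_R)^\dagger(v_{R+ia}-v_R)\ge0 .\tag{S7}$$

Write $v=v_\emptyset$. Then $W=\sqrt\lambda\,(v+v^\dagger)$, and

$$v^\dagger v=K_0\le K_1\le\dots\le K_k=\hat n .$$

The idea is that an excess at one level of this chain forces a larger excess at the next level. The last level is only polynomially large in $k$, so there can be no excess at the first.

**Lemma 3.** *Let $j<k$ and $r_j=1-j/k$. Given vectors $\phi_R\in\mathcal F_L$ indexed by $|R|=j$, put $\chi_R=R\phi_R$ and*

$$D=\mathbb E\|\chi_R\|^2,\qquad A=\mathbb E\langle\chi_R,K_j\chi_R\rangle,\qquad B=\mathbb E\langle\chi_R,\Delta_j\chi_R\rangle .$$

*Then*

$$\big\|\mathbb E\,v_R^\dagger\phi_R\big\|^2-D-(1-\lambda r_j^2)A\le\frac\lambda\nu\big(2\sqrt{AB}+B\big)+O_k(D/N).\tag{S8}$$

*For $j=0$ the same bound holds for the absolute value of the left side.*

*Proof.* Expand the square using two independent pairs $R\subset P$ and $S\subset Q$, and apply Eq. (S6). The Kronecker term contributes $\mathbb E\|\mathbb E[\phi_R\mid P]\|^2\le D$, with equality for $j=0$.

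Write $P=RP'$ and $Q=SQ'$. Since $\operatorname{sg}$ is multiplicative in each argument,

$$\operatorname{sg}(P,Q)=\operatorname{sg}(R,S)\operatorname{sg}(R,Q)\operatorname{sg}(S,P)\operatorname{sg}(P',Q').$$

Moreover, $\operatorname{sg}(R,Q)\,v_Q\phi_R=Rv_Q\chi_R$. The remaining term is therefore

$$\mathbb E\,\operatorname{sg}(R,S)\operatorname{sg}(P',Q')\,\langle Rv_Q\chi_R,\,Sv_P\chi_S\rangle .$$

Unless $P'$ and $Q'$ share at least two sites,

$$\operatorname{sg}(P',Q')=1-2\sum_i\sum_{a\ne b}\mathbf 1[(i,a)\in P']\,\mathbf 1[(i,b)\in Q'] .$$

Given $R$, $S$ and either one of $P',Q'$, the exceptional event has probability $O_k(N^{-2})$. Since $\mathbb E\|v_Q\chi_R\|^2\le LD$, using this formula everywhere costs $O_k(D/N)$.

Averaging over $P'$ and $Q'$ leaves the mean of $\operatorname{sg}(R,S)$ times

$$\langle Rv_S\chi_R,Sv_R\chi_S\rangle-\frac{2(k-j)^2}{(N-j)^2}\sum_{i\notin R\cup S}\sum_{a\ne b}w_aw_b\,\langle Rv_{S+ib}\chi_R,\,Sv_{R+ia}\chi_S\rangle .$$

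Replace $v_{S+ib}$ by $v_S$ and $v_{R+ia}$ by $v_R$. By Eq. (S7) and Cauchy–Schwarz, this costs at most $(2k^2/N)(2\sqrt{AB}+B)$ for large $N$.

What remains is $\langle Rv_S\chi_R,Sv_R\chi_S\rangle$ multiplied by $1-\lambda r_j^2+O_k(N^{-2})$. The mean absolute value of this inner product is at most $A$, and $A\le LD$. For $j=0$ the inner product equals $A$. ∎

**Lemma 4.** *For $j<k$ and a unit vector $\psi\in\mathcal F_L$,*

$$\Big(\mathbb E_{|R|=j}\big\|\big([Rv_R,u]+\lambda r_j\,uRv_R\big)\psi\big\|^2\Big)^{1/2}\le\frac\lambda\nu\Big(\langle\Delta_j\rangle_\psi^{1/2}+\frac2{\sqrt k}\langle K_j\rangle_\psi^{1/2}\Big)+O_k(N^{-3/2}).\tag{S9}$$

*Proof.* Let $\zeta_{ia}=\vec\xi_i\cdot\vec\sigma_i-\xi_i^a\sigma_i^a$, which has norm at most one. For $P=RP'$ we have $P'mP'=m-\frac2N\sum_{(i,a)\in P'}\zeta_{ia}$. Since $[m,\zeta_{ia}]=O(1/N)$,

$$[P',u]=\Big(-\frac{2k}Nm^{k-1}\sum_{(i,a)\in P'}\zeta_{ia}+O_k(N^{-2})\Big)P' .$$

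The spin part of $Rv_P$ is $P'$. So, up to an error of root mean square $O_k(N^{-2}\sqrt L)$,

$$[Rv_R,u]\psi=-\frac{\lambda r_j}\nu\,m^{k-1}\,\mathbb E_{ia}\,\zeta_{ia}Rv_{R+ia}\psi .$$

Replacing $v_{R+ia}$ by $v_R$ costs the first term in Eq. (S9). Next,

$$\mathbb E_{ia}\zeta_{ia}=\nu m+m_\perp+O_k(1/N),$$

where $m_\perp=N^{-1}\sum_i\vec\eta_i\cdot\vec\sigma_i$ and $\vec\eta_i=(1-\nu-C)\vec\xi_i$. It remains to show that $\|m^{k-1}m_\perp\|\le2/\sqrt k$ for large $N$.

We have $|\vec\eta_i|\le1$, and Eq. (S5) gives $N^{-1}\sum_i\vec\eta_i\cdot\vec\xi_i\to0$. Hence $\|m\cos\theta+m_\perp\sin\theta\|\le1+o_N(1)$ uniformly in $\theta$. Since $[m,m_\perp]=O(1/N)$, for each fixed $l$,

$$(m^2+m_\perp^2)^l=4^l\binom{2l}l^{-1}\int_0^{2\pi}(m\cos\theta+m_\perp\sin\theta)^{2l}\frac{d\theta}{2\pi}+o_N(1).$$

The prefactor is at most $2l+1$. As $l$ is arbitrary, $m^2+m_\perp^2\le1+o_N(1)$. Therefore

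$$\|m^{k-1}m_\perp\|^2\le\max_{0\le y\le1}y^{k-1}(1-y)+o_N(1)\le1/k+o_N(1).\qquad∎$$

**Proposition 5.** *On $\mathcal F_L$ we have $\lambda v^\dagger v+u\le1+o(1)$.*

*Proof.* The operator $X_j=\lambda K_j+u$ preserves $\mathcal F_L$. Let $x_j$ be its largest eigenvalue there. Then

$$x_0\le x_1\le\dots\le x_k\le1+2k^3 .$$

Suppose that $x_0\ge1+\epsilon$ for a fixed $\epsilon>0$. Take $j\le\sqrt k$, put $d=x_{j+1}-x_j$, and let $\psi$ be a unit eigenvector of $X_j$ for $x_j$.

Set $\phi_R=v_R\psi$ and $\chi_R=Rv_R\psi$, so that $D=\langle K_j\rangle_\psi$. From $u\le1$ and $X_{j+1}\le x_{j+1}$ we get

$$\lambda D\ge\epsilon,\qquad\lambda\langle\Delta_j\rangle_\psi\le d .$$

The eigenvalue equation gives

$$x_jD=\langle K_j\psi,X_j\psi\rangle=\lambda\big\|\mathbb E\,v_R^\dagger\phi_R\big\|^2+\mathbb E\langle\chi_R,Rv_Ru\psi\rangle .$$

Write $\{O\}=\mathbb E\langle\chi_R,O\chi_R\rangle/D$ and $b=\{\lambda\Delta_j\}$. Apply Lemma 3 to the first term and Lemma 4 to the second. Since $u\ge0$ and $r_j\ge r_j^2$,

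$$x_j\le\lambda+(1-\lambda r_j^2)\{X_j\}+\frac\lambda\nu\Big(2\sqrt{x_jb}+b+\sqrt{d/\epsilon}+\frac2{\sqrt k}\Big)+O_k(N^{-2}).\tag{S10}$$

We use this inequality twice. First, it shows that $\{X_j\}\ge x_j-O_k(1/N)$. Hence

$$b=\{X_{j+1}\}-\{X_j\}\le d+O_k(1/N).$$

Second, insert $\{X_j\}\le x_j$ in Eq. (S10) and divide by $\lambda x_j$. With $\delta=d/x_j$, we find

$$(1-k^{-1/2})^2\le\frac1{1+\epsilon}+\frac1\nu\Big(2\sqrt\delta+\delta+\sqrt{\delta/\epsilon}+\frac2{\sqrt k}\Big)+o_N(1).$$

For large $k$ and then large $N$, this forces $\delta\ge c$ for some $c=c(\epsilon,\nu)>0$. Thus $x_{j+1}\ge(1+c)x_j$ for every $j\le\sqrt k$. This contradicts $x_k\le1+2k^3$ when $k$ is large. ∎

We need two consequences. Fix $\theta>0$. For unit vectors in $\mathcal F_L$,

$$|\langle G\rangle|\le2\sqrt{\kappa\lambda\langle v^\dagger v\rangle}\le\theta\lambda\langle v^\dagger v\rangle+\kappa/\theta .$$

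So the compression of $\theta u+G$ to $\mathcal F_L$ has norm at most $\theta+\kappa/\theta+o(1)$. Applying $\theta u+G$ at most $L$ times to a constant function of $g$ never leaves $\mathcal F_L$. Summing over a spin basis gives

$$\overline{\operatorname{Tr}(\theta u+G)^{2L}}\le2^N\big(\theta+\kappa/\theta+o(1)\big)^{2L}.$$

Since $2^{N/2L}=2^{1/2k}\to1$, the first consequence is

$$\overline{\|\theta u+G\|}\le\theta+\kappa/\theta+o(1).\tag{S11}$$

For the second, let $z=(z_P)$ be a real unit vector, and let $W(z)$ be the value of $W$ at $g=z$. Take a unit spin vector $\varphi$, and place $L$ bosons in the mode $z$. In this state, $\lambda\langle v^\dagger v\rangle=L\|W(z)\varphi\|^2$. For large $k$ and $N$, Proposition 5 gives

$$\|W(z)\|\le\sqrt{2/L}.\tag{S12}$$

## III. STATES THAT SATURATE THE INEQUALITY

We generate the trial states by a unitary rotation, in the spirit of Ref. [21]. Here the rotation also acts on the disorder, and its effect on the disorder is removed at the end.

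**Proposition 6.** *(a) If $u_0$ lies in the interior of a window $I$, the largest eigenvalue of $G$ compressed to $u\in I$ has mean at least $2\sqrt{\kappa(1-u_0)}-o(1)$.*

*(b) For fixed $T>0$,*

$$\frac TN\,\overline{\ln\operatorname{Tr}e^{NG/T}}\ge2\sqrt\kappa+T\ln2-o(1).$$

*Proof.* We first show that $\Delta_0\le\hat n/k$. For a vector $\psi$, put $h_{ia}=(v_{ia}-v)\psi$, which has mean zero. Distinct letters of $P$ have their sites sampled without replacement, so their values of $h$ are nonpositively correlated. Hence

$$\mathbb E\|h\|^2=\mathbb E\Big\langle v_P\psi,\frac1k\sum_{(i,a)\in P}h_{ia}\Big\rangle\le\langle\hat n\rangle_\psi^{1/2}\big(\mathbb E\|h\|^2/k\big)^{1/2},$$

which is the claim.

Fix $t_*>0$ and let $n_*=\lceil30t_*/\lambda\rceil=O(N/k^2)$. Let $\mathsf a$ be the restriction of $\sqrt\lambda\,v$ to $\mathcal F_{n_*}$, with its adjoint taken in that space. Proposition 5 gives $\|\mathsf a\|\le3/2$. For a unit spin vector $\varphi$, regarded as a constant function of $g$, define

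$$\Psi_t=e^{t\Gamma}\varphi,\qquad\Gamma=(\mathsf a^\dagger-\mathsf a)/\lambda,\qquad0\le t\le t_* .$$

On $\mathcal F_{n_*}$ we have $\lambda\Delta_0=O(1/k)$. Lemmas 3 and 4 with $j=0$ therefore give

$$[\mathsf a,\Gamma]=1-\mathsf a^\dagger\mathsf a+o(1),\qquad[u,\Gamma]=-u(\mathsf a+\mathsf a^\dagger)+o(1).\tag{S13}$$

The first relation holds only below the top level $\hat n=n_*$. The component of $\Psi_t$ on that level has norm at most $\sum_{l\ge n_*}(3t_*/\lambda)^l/l!$, which is exponentially small in $N$. The commutator has norm $O_k(N)$, so this level can be ignored.

Since $\Gamma$ is anti-Hermitian, any operator $O$ and smooth scalar function $y(t)$ satisfy

$$\|(O-y(t))\Psi_t\|\le\|(O-y(0))\Psi_0\|+\int_0^t\|([O,\Gamma]-\dot y(s))\Psi_s\|\,ds .$$

Take $O=\mathsf a$ and $y=\tanh t$. The initial term vanishes. Also $\|(\mathsf a^\dagger-y)\Psi_t\|^2=\|(\mathsf a-y)\Psi_t\|^2+o_N(1)$, so the integrand is at most $3\|(\mathsf a-y)\Psi_s\|+o(1)$. Grönwall's inequality yields

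$$\|(\mathsf a-\tanh t)\Psi_t\|+\|(\mathsf a^\dagger-\tanh t)\Psi_t\|=o(1).\tag{S14}$$

In particular, $\langle G\rangle_{\Psi_t}=2\sqrt\kappa\tanh t+o(1)$.

If $\varphi$ is the product state with $m=1$, take next $O=u$ and $y=1-\tanh^2t$. By Eqs. (S13) and (S14), the integrand is at most $2\|(u-y)\Psi_s\|+o(1)$. Hence

$$\|(u-1+\tanh^2t)\Psi_t\|=o(1).\tag{S15}$$

A unit vector $\Psi\in\mathcal F_{n_*}$ reweights the disorder by the density $\|\Psi(g)\|^2$. By the Gaussian logarithmic Sobolev inequality, this density has relative entropy at most $2\langle\hat n\rangle\le2n_*$. A density of relative entropy $h$ shifts the Gaussian mean of a $\Lambda$-Lipschitz function by at most $\Lambda\sqrt{2h}$ [22]. By Eq. (S12), every $F$ of the form (S4) then satisfies

$$\overline{F(G)}\ge\overline{F(G)\,\|\Psi(g)\|^2}-2\sqrt{2\kappa n_*/L}.\tag{S16}$$

The last term is $o(1)$.

For (a), choose $t_*$ with $1-\tanh^2t_*=u_0$. Project $\Psi_{t_*}$ onto $u\in I$ and normalize. By Eq. (S15), this changes the vector, and hence $\langle G\rangle$, by $o(1)$. Use $\Psi(g)$ as a trial vector for each $g$, and apply Eq. (S16).

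For (b), let $\varphi$ be maximally entangled with $N$ auxiliary qubits. The operator estimates are unaffected. Each $c_P$ or $c_P^\dagger$ in $\Gamma$ comes with a factor $P$. So the spin operator attached to the occupation numbers $(n_P)$ is proportional to $\prod_PP^{n_P}$.

It follows that $\Psi_{t_*}(g)=M(g)\varphi$, where $M(g)$ is a combination of Pauli products on at most $kn_*=O(N/k)$ sites. There are $\mathcal N=e^{o(1)N}$ such products, and Cauchy–Schwarz gives

$$\|M\|^2\le\mathcal N\,2^{-N}\operatorname{Tr}MM^\dagger .$$

The reduced state $MM^\dagger/\operatorname{Tr}MM^\dagger$ therefore has entropy at least $N(\ln2-o(1))$. Combine the Gibbs variational principle with Eqs. (S14) and (S16), and take $t_*$ arbitrarily large. ∎

## IV. PROOFS OF THEOREMS 1 AND 2

Apply Lemma 2 to Eq. (S11), with a union bound over the patterns and over any fixed finite set of $\theta$. With high probability,

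$$V\le\theta(1-u_\mu)+\kappa/\theta+o(1)\qquad\text{for all }\mu .$$

The infimum of $\theta(1-u)+\kappa/\theta$ over $\theta>0$ is $2\sqrt{\kappa(1-u)}$. Finite sets of $\theta$ approximate it uniformly on $[0,1]$. This proves Eq. (9) for all states and all $\mu$.

*Proof of Theorem 1(a).* In the subspace $u_\mu\in I$, only $O(N/k)$ spins are reversed relative to $\pm\xi^\mu$. Its dimension is $e^{o(1)N}$, so it suffices to treat $T=0$.

For large $k$ this subspace lies in the range of $\Pi_\mu$. There, Lemma 1 gives $H/N=-u_\mu-V+o(1)$. The lower bound follows from Eq. (9). The upper bound follows from Proposition 6(a) and Lemma 2, applied to an arbitrarily short subwindow containing a minimizer of $\mathcal E$ on $I$. ∎

*Proof of Theorem 1(b).* Each term of $H$ acts on $k$ spins. So $H$ connects only eigenvalues of $m_\mu$ that differ by at most $2k/N$.

Fix a unit vector $\psi$ and a large integer $n$. For $1\le l<n$, choose a cut $s_l>0$ with $l/n<s_l^k<(l+1)/n$ and

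$$\sum_\mu\big\|\mathbf 1\big(\big||m_\mu|-s_l\big|\le2k/N\big)\psi\big\|^2=O_k(1/N).\tag{S17}$$

This is possible because there are of order $N$ disjoint candidate shells, and $\sum_\mu\Pi_\mu\le2$ by Lemma 1. For large $k$, all cuts exceed $4/5$. Put $s_n=1$, and define

$$\psi_{\mu l}=\mathbf 1(s_l<|m_\mu|\le s_{l+1})\psi,\qquad\psi_0=\psi-\sum_{\mu,l}\psi_{\mu l}.$$

By Lemma 1, these pieces are orthogonal up to exponentially small errors.

The vector $H\psi_{\mu l}$ lies in the range of $\Pi_\mu$, so matrix elements between different patterns are exponentially small. Up to such errors, the other off-diagonal elements, including those with $\psi_0$, involve only the shells in Eq. (S17). Since $\|H\|=O_k(N)$, they contribute $O_k(1/N)$ to $\langle H\rangle/N$.

Let $\omega_n$ be the modulus of continuity of $\mathcal E$ at scale $2/n$. By (a), the energy density of the piece $\psi_{\mu l}$ is at least the mean of $\mathcal E(u_\mu)$ in that piece, less $\omega_n+o(1)$. For the remaining piece, $\langle\psi_0,U\psi_0\rangle\le4/n+o(1)$, and Eq. (9) gives $V\le-\mathcal E(0)+o(1)$.

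Summing over the pieces proves Eq. (4) with an additional error $O(\omega_n+1/n)$, uniformly in $\psi$. Since $n$ is arbitrary, the claim follows. ∎

*Proof of Theorem 1(c).* Fix $0<y_1<y_2<1-\kappa$. Let $\psi_\mu$ be a ground state of $H_{\mu,[y_1,1]}$, with energy $E_\mu$. Part (a) gives the value of $E_\mu$. Part (b) gives $\langle\mathcal E(u_\mu)\rangle\le\min\mathcal E+o(1)$, so $u_\mu$ concentrates at $1-\kappa$.

By (a), $H_{\mu,[y_1,y_2]}\ge E_\mu+cN$ for some $c>0$. Let $Q_l$ project onto $0\le|m_\mu|-y_1^{1/k}\le2kl/N$, and put $q_l=\|Q_l\psi_\mu\|^2$. For $l\ge1$, as long as this range stays inside the window $[y_1,y_2]$,

$$0=\langle Q_l\psi_\mu,(H-E_\mu)\psi_\mu\rangle\ge cNq_l-\|H\|\,(q_{l+1}-q_{l-1}).$$

Thus $q_{l+1}\ge(1+c'_k)q_{l-1}$, with $c_k'>0$, for of order $N$ consecutive values of $l$. So $q_1$ is exponentially small. Finally,

$$(H-E_\mu)\psi_\mu=\mathbf 1(u_\mu<y_1)\,HQ_1\psi_\mu .\qquad∎$$

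*Proof of Theorem 2.* Theorem 1(a) gives $f\le\min\mathcal E+o(1)$. Since $U\ge0$, we have $H/N\le-V+o(1)$. For $T>0$, Proposition 6(b) and Lemma 2 then give $f\le\mathcal E(0)-T\ln2+o(1)$.

For the converse, fix a small $\epsilon>0$. Let $\mathcal P$ project onto the span of the subspaces $u_\mu>\epsilon$. It has rank $e^{o(1)N}$, and it differs from $\sum_\mu\mathbf 1(u_\mu>\epsilon)$ by an exponentially small error. Put $y=\operatorname{Tr}\rho\mathcal P$. From Eq. (4) and $\mathcal E(u)\ge\mathcal E(0)-u$,

$$\operatorname{Tr}\rho H/N\ge y\min\mathcal E+(1-y)\mathcal E(0)-2\epsilon-o(1).$$

Measuring $\mathcal P$ does not decrease the entropy, so

$$\mathsf S(\rho)/N\le(1-y)\ln2+o(1).$$

These two bounds prove Eq. (7). Note that $\mathcal E(0)-\min\mathcal E=T_{\rm gr}\ln2$.

If $T<T_{\rm gr}$, an equilibrium state has $y\ge1-O(\epsilon)-o(1)$. As $\epsilon$ is arbitrary, its entropy density is $o(1)$ and its energy density is $\min\mathcal E+o(1)$. Equation (4) gives the claimed concentration.

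If $T>T_{\rm gr}$, an equilibrium state has $y\le O(\epsilon)+o(1)$. Its energy density is then at least $\mathcal E(0)-o(1)$, so its entropy density is $\ln2-o(1)$. Subadditivity and Pinsker's inequality give

$$\frac1{2N}\sum_i|\langle\vec\sigma_i\rangle|^2\le\ln2-\frac{\mathsf S(\rho)}N=o(1).\qquad∎$$

## V. THE CLASSICAL NETWORKS

Both proofs transform the disorder while preserving its law.

*Proof of Theorem 3(a).* As in Theorem 1(a), it suffices to treat $T=0$. Here $\xi_i,\sigma_i=\pm1$ and

$$G(\sigma)=\sqrt{\alpha/N}\,\binom Nk^{-1/2}\sum_{|A|=k}g_A\sigma_A,\qquad\sigma_A=\prod_{i\in A}\sigma_i .$$

For each attainable $m>0$, let $\Phi(m)$ be the mean of the maximum of $m^k+G(\sigma)$ over configurations with overlap $m$. By Gaussian concentration, with high probability all these maxima are within $o_N(1)$ of their means. By Lemmas 1 and 2, it suffices to prove that

$$\max_{m^k\in I}\Phi(m)\ge\max_{m^k\in I'}\Phi(m)-o_N(1).\tag{S18}$$

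Take $m$ with $m^k\ge\min I$, so that $1-m=O(1/k)$, and let $\sigma$ be the maximizer. Let $J$ be the first $\lfloor\delta N\rfloor$ sites, where $\delta>0$ is small and may depend on $k$. For $i\in J$, put

$$z_i=\binom{N-|J|}{k-1}^{-1/2}\sum_{B\subset J^c,\ |B|=k-1}g_{B\cup\{i\}}\,\xi_B .$$

Given the pattern outside $J$, the $z_i$ are orthonormal coordinates of $g$. The pairs $(\xi_i,z_i)$ are independent of each other and of the remaining coordinates.

Let $\ell=\sqrt{2\ln k/(1+\gamma/2)}$, and let $\varphi$ be the standard Gaussian density. Independently for each $i\in J$, make the Metropolis move

$$(\xi_i,z_i)\mapsto(-\xi_i,\ z_i+2\ell\xi_i)\quad\text{with probability}\quad\min\Big\{1,\frac{\varphi(z_i+2\ell\xi_i)}{\varphi(z_i)}\Big\}.$$

The proposal is an involution, so the law of $(\xi,g)$ is preserved. The acceptance probability is

$$P_{\rm acc}=2\int_\ell^\infty\varphi=k^{-1/(1+\gamma/2)+o(1)}\gg1-m .$$

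Keep $\sigma$ fixed, and let $m'$ be its overlap with the new pattern. Then $m-m'=\frac2N\sum_{i\text{ accepted}}\xi_i\sigma_i$. By exchangeability, $\sigma$ differs from the old pattern on a fraction $(1-m)/2+o_N(1)$ of both $J$ and $J^c$. For large $k$, with high probability,

$$\delta P_{\rm acc}\le m-m'\le2\delta .$$

The shifts of the $z_i$ increase $G(\sigma)$ by

$$\ell\sqrt{\alpha k(1-\delta)^{k-1}}\;m^{k-1}(m-m')+o_N(1).$$

The term $m^k$ decreases by at most $km^{k-1}(m-m')$. Since $\ell^2\alpha>k$, the gain covers the loss when $\delta$ is small.

The new disorder has the original law, so its constrained maxima also concentrate at $\Phi$. Hence some $m'\in[m-2\delta,\,m-\delta P_{\rm acc}]$ satisfies $\Phi(m')\ge\Phi(m)-o_N(1)$.

Choose $2\delta$ smaller than the length of $\{m>0:m^k\in I\}$. Starting in $I'$, the iteration enters $I$ after $O_k(1)$ steps. This proves Eq. (S18). ∎

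*Proof of Theorem 3(b).* Write $\xi$ for pattern $\mu$ and $\Xi$ for all the other patterns. Sample $\vec s$ from the Gibbs measure $\rho$ restricted to $m>0$ and $m^k\in I'$. The sign restriction changes the free energy density by $O(1/N)$. Let $\bar m$ be the mean overlap, averaged also over the disorder, so that $\bar m^k\in I'$.

Let each $\vec\xi_i$ perform an independent Brownian motion on the sphere, generated by the Laplacian, for a time $t$. Call the result $\xi'$. It is again a uniform pattern, independent of $\Xi$.

Choose $t$ so that multiplication by $\theta=e^{-2kt}$ maps the center of $I'$ to the center of $I$. Then $\theta I'$ lies in the interior of $I$. Given $\xi$ and $\vec s$, the new overlap concentrates exponentially at $e^{-2t}m$.

Let $\rho'$ be the conditional law of $\vec s$ given $(\xi',\Xi)$. Its mean weight outside the window $I$ is exponentially small, and $|H|\le Np$. So $\rho'$ is a valid trial measure for $\overline{f_\mu(I,T)}$, up to $o_N(1)$.

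In passing from $\rho$ to $\rho'$, the mean energy of the other patterns is unchanged. The mean energy per spin of the distinguished pattern rises by at most

$$(1-\theta)\bar m^k+|I'|+o_N(1).\tag{S19}$$

Let $\mathsf I$ denote mutual information. The pairs $(\vec\xi_i,\vec\xi_i')$ are independent of each other and of $\Xi$. The mean entropy therefore rises by

$$\mathsf I(\vec s;\xi\mid\xi',\Xi)\ge\sum_i\mathsf I(\vec s_i;\vec\xi_i\mid\vec\xi_i')=\sum_i\int_0^t\mathsf J_i(\tau)\,d\tau .$$

The last step is de Bruijn's identity, and $\mathsf J_i(\tau)$ is the Fisher information of $\vec\xi_i(\tau)$ given $\vec s_i$.

By exchangeability, the mean of $\vec\xi_i(\tau)\cdot\vec s_i$ is $m_\tau=e^{-2\tau}\bar m$. On the sphere, the function $y=\vec\xi\cdot\vec s$ has Laplacian $-2y$ and squared gradient $1-y^2$. Integration by parts and Cauchy–Schwarz give

$$\mathsf J_i(\tau)\ge\frac{4m_\tau^2}{1-m_\tau^2}.$$

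The entropy per spin thus rises by at least $\int_{m_t}^{\bar m}2y\,dy/(1-y^2)$.

Finally,

$$\max_{0\le y\le1}\frac k2\,y^{k-2}(1-y^2)=(1-2/k)^{k/2-1}\longrightarrow1/e .$$

For $T>1/e$ and large $k$, it follows that $2Ty/(1-y^2)\ge ky^{k-1}$ on $[0,1)$. So $T$ times the entropy gain per spin is at least $(1-\theta)\bar m^k$. Comparison with Eq. (S19) completes the proof. ∎
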